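# The Price of Determinism in Semi-Infinite Programming Problems with Bounded Laplacian

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how many constraints of a semi-infinite program must be evaluated, with and without randomization, to obtain a solution that violates no constraint by more than $\varepsilon$. There are $p$ variables, and the constraints are indexed by the unit ball of $\mathbb R^q$. The constraint function is Lipschitz, may be evaluated at any index in $\mathbb R^q$, and has Laplacian with respect to the index bounded by one on $\mathbb R^q$. Arithmetic operations are not counted.

Let $\varepsilon\to0$ with $a=1/(q\varepsilon)$ bounded. The best deterministic algorithm needs $(\sqrt{1+a}+\sqrt{2a})^{(1+o(1))q}$ evaluations, provided that either its grid is fixed in advance, or $p\ge\sqrt{q/\varepsilon}$ and nonconvex constraints are admitted. The best randomized algorithm needs $(\sqrt{1+a})^{(1+o(1))q}$, up to a factor $p+q$. For fixed small $\varepsilon$ and large $q$, the randomized cost is $O(p+q)$ and the deterministic cost is $\exp(\Theta(\sqrt q))$. This separation holds for every $p$, for adaptive algorithms, and for convex problems.

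**Keywords and phrases:** Semi-infinite programming, randomized algorithms, discretization, information-based complexity, soft covering.

## 1 Introduction

In this paper, we compare randomized and deterministic algorithms for optimization under infinitely many constraints $g(x,y)\le0$. Here $x\in\mathbb R^p$ is the decision variable and $y\in\mathbb R^q$ is the index. The classical remedy is to replace the index set by a grid (see e.g. [7, 19]), whose size is exponential in $q$.

Tadić, Meyn and Tempo [20] proposed to sample the index at random instead, and proved convergence of the resulting stochastic approximation algorithms. They expected a considerable reduction in complexity, and closed by asking how randomized methods compare with deterministic ones.

Sampling is known to be effective when a small fraction of the constraints may be violated [2]. When all constraints must hold to a given accuracy, the general sampling bounds are again exponential in $q$ [14]. This agrees with the theory of global optimization, in which randomization does not improve the order of the error on the classical smoothness classes [15, 17].

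The possible gain on abstract convex symmetric classes is studied in [10, 11]. For uniform approximation, Kunsch [13] broke the curse of dimensionality by randomization, but with general linear functionals in place of function values (see [12] for a survey). Exponential gains are known for volume computation [1, 4] and for nonsmooth stationarity [9]. A price of determinism for zeroth-order methods under a bound on the curvature trace is studied in [18].

We answer the question of [20] for Lipschitz constraints indexed by the unit ball, when $g$ is available for all $y\in\mathbb R^q$ and satisfies $|\Delta_yg|\le1$ there. Cost is the number of constraints evaluated. As $\varepsilon\to0$ and $q\varepsilon\to\infty$, the results read as follows.

| Algorithms | Evaluations needed for accuracy $\varepsilon$ |
|---|---|
| Randomized | $\exp((1+o(1))/(2\varepsilon))$, up to a factor $p+q$ |
| Deterministic | $\exp((1+o(1))\sqrt{2q/\varepsilon})$ |
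| Either kind, evaluating only inside the index set | at least $\frac13(48\varepsilon)^{-(q-1)/4}$ |

The constant $\sqrt2$ in the second row is exact for fixed grids. It is also exact for adaptive algorithms when $p\ge\sqrt{q/\varepsilon}$ and nonconvex constraints are admitted. In the remaining cases it lies between $1$ and $\sqrt2$. We obtain the corresponding exponents throughout the range in which $1/(q\varepsilon)$ is bounded.

Randomization therefore gives a superpolynomial saving for worst-case feasibility. Sampling the index set itself does not achieve this saving, and is in fact inferior to the best deterministic grid.

The main contribution is the deterministic exponent. Its upper bound uses soft covering, an idea of Wyner [22] and of Han and Verdú [6]. Its lower bound follows the method of fooling functions (see e.g. [8]), with a new construction based on the Newtonian potential of a union of cones. The randomized upper bound combines standard tools: Gaussian smoothing [16], truncation of importance weights as in [3], and medians of means [15].

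Section 2 formulates the problem and represents each constraint as an average of other constraints. The algorithms are described in Section 3 and the lower bounds in Section 4. The longer proofs are collected in the Appendix.

## 2 Semi-Infinite Programs with Bounded Laplacian

### 2.1 The Computational Problem

Let $Q$ and $B$ be the closed Euclidean unit balls of $\mathbb R^p$ and $\mathbb R^q$. Given a known continuous function $f:Q\to\mathbb R$, consider the program

$$
\text{Minimize } f(x)\qquad\text{subject to: } x\in Q,\quad g(x,y)\le0\ \ \forall y\in B. \tag{1}
$$

The function $g:Q\times\mathbb R^q\to\mathbb R$ is known only to satisfy the following assumptions, in which $L>0$ is a constant.

**A1** *For each $x\in Q$, $g(x,\cdot)\in C^2(\mathbb R^q)$, and $|\Delta_yg(x,y)|\le1$ for all $y\in\mathbb R^q$.*

**A2** *$|g(x,y)-g(x',y')|\le L(\|x-x'\|+\|y-y'\|)$ for all $x,x'\in Q$ and $y,y'\in\mathbb R^q$.*

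Assumption A1 involves only the trace of the Hessian, and imposes no convexity or concavity. It holds for $g(x,y)=\Phi(x,Wy)$ if the Hessian of $\Phi(x,\cdot)$ has operator norm at most one and $W$ has Frobenius norm at most one. A Laplacian bound $M$ and an index ball of radius $r$ reduce to the present case by scaling, with $\varepsilon$ replaced by $\varepsilon/(Mr^2)$.

Define
$$D_\varepsilon=\{x\in Q: g(x,y)\le\varepsilon\ \ \forall y\in B\},\qquad D=D_0 .$$
An *$\varepsilon$-solution* of (1) is either a point $x\in D_\varepsilon$ with $f(x)\le\inf_Df$, or a correct declaration that $D$ is empty. The infimum over the empty set is $+\infty$.

An algorithm chooses indices $y_1,\dots,y_n\in\mathbb R^q$ one after another, and the *evaluation* at $y_i$ reveals the function $g(\cdot,y_i)$. Each choice may depend on the earlier answers. A deterministic algorithm whose indices do not depend on the answers is said to use a *fixed grid*.

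Let $N_{\rm det}$ be the least $n$ for which a deterministic algorithm returns an $\varepsilon$-solution for every $g$ satisfying A1 and A2. Let $N_{\rm ran}$ be the corresponding number for measurable randomized algorithms that succeed with probability at least $2/3$ for every such $g$.

Constants $L,A\in(0,\infty)$ are fixed throughout, and it is assumed that
$$a:=\frac1{q\varepsilon}\le A.$$
The symbol $o(1)$ denotes a quantity that vanishes as $\varepsilon\to0$, uniformly in $f$, $p$, and $q\ge1/(A\varepsilon)$. The results are expressed through the functions

$$
\alpha(a)=\log\sqrt{1+a},\qquad \beta(a)=\log\big(\sqrt{1+a}+\sqrt{2a}\big).
$$

### 2.2 Averaged Representation of the Constraints

Let $\mathcal F$ be the class of $L$-Lipschitz functions $\varphi\in C^2(\mathbb R^q)$ with $|\Delta\varphi|\le1$. Let $\gamma_t$ be the density of $N(0,tI_q)$, and put $P_t\varphi=\gamma_t*\varphi$. Since $\nabla\varphi$ is bounded, Itô's formula gives

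$$
|P_t\varphi-\varphi|\le t/2,\qquad \varphi\in\mathcal F. \tag{2}
$$

A randomized algorithm can estimate $P_t\varphi(h)$ by sampling. A deterministic algorithm cannot rely on its points being typical, but it can apply (2) a second time, at those points.

**Theorem 1.** *Let $h,y_1,\dots,y_m\in\mathbb R^q$, $\omega_1,\dots,\omega_m\ge0$ and $s,t>0$. Suppose that*
$$
R:=\int(1+\|z-h\|)\,\Big|\sum_i\omega_i\gamma_t(z-y_i)-\gamma_{s+t}(z-h)\Big|\,dz<1 .
$$
*Then, for every $\varphi\in\mathcal F$,*
$$
\left|\frac{\sum_i\omega_i\varphi(y_i)}{\sum_i\omega_i}-\varphi(h)\right|\le\frac{t+s/2+LR}{1-R}.
$$

*Proof.* We may assume that $\varphi(h)=0$, so that $|\varphi(z)|\le L\|z-h\|$. Then
$$\Big|\sum_i\omega_iP_t\varphi(y_i)\Big|\le|P_{s+t}\varphi(h)|+LR\le(s+t)/2+LR.$$
Divide by $\sum_i\omega_i\ge1-R$, and apply (2) at each $y_i$. ∎

Both algorithms below construct a function $\hat g$ such that

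$$
|\hat g(x,y)-g(x,y)|\le\varepsilon/2,\qquad x\in Q,\ y\in B. \tag{3}
$$

This suffices to solve (1). The closure $\hat D$ of $\{x\in Q:\hat g(x,y)\le\varepsilon/2\ \forall y\in B\}$ satisfies $D\subseteq\hat D\subseteq D_\varepsilon$. One returns a minimizer of $f$ over $\hat D$, or declares $D$ empty if $\hat D$ is empty.

## 3 Algorithms

### 3.1 A Deterministic Grid

Theorem 1 calls for a single grid from which $\gamma_{s+t}(\cdot-h)$ can be assembled for every $h\in B$. Its size is the product of two factors. About $(1+s/t)^{q/2}$ translates of $\gamma_t$ are needed for one center $h$. A further factor $(1+1/(qs))^{q/2}$ is needed to serve all centers. Minimizing the product subject to $t+s/2=\varepsilon/2$ gives $e^{q\beta(a)}$.

**Theorem 2.** *Let $a\le A$. There is a set $S\subset\mathbb R^q$ with*
$$|S|\le\exp\big((1+o(1))\,q\beta(a)\big),$$
*and there are probability vectors $\nu_y$ on $S$, $y\in B$, such that*
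$$
\hat g(x,y)=\sum_{z\in S}\nu_y(z)\,g(x,z)
$$
*satisfies (3) for every $p$ and every $g$ obeying A1 and A2. In particular, $N_{\rm det}\le|S|$, and a fixed grid achieves this bound.*

The weights are nonnegative, so convexity in $x$ is preserved. The proof, given in the Appendix, establishes the existence of $S$ by a probabilistic argument. Once chosen, $S$ works for all $g$.

### 3.2 A Monte Carlo Algorithm

For $s>0$ and $h\in B$, define

$$
\mu=N\big(0,(s+1/q)I_q\big),\qquad w_h(y)=\frac{\gamma_s(y-h)}{\gamma_{s+1/q}(y)}. \tag{4}
$$

Thus $w_h$ is the density of $N(h,sI_q)$ with respect to $\mu$. Given independent samples $Y_1,\dots,Y_m$ from $\mu$ and a truncation level $W$, we estimate $g(x,h)$ by

$$
g(x,0)+\frac1m\sum_{i=1}^m w_h(Y_i)\,I_{\{w_h(Y_i)\le W\}}\,\big(g(x,Y_i)-g(x,0)\big). \tag{5}
$$

On a finite net of $Q\times B$, $\hat g$ is the median of independent copies of (5). Elsewhere it takes its value at a nearest net point.

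**Theorem 3.** *Let $a\le A$. The parameters can be chosen so that (3) holds with probability at least $2/3$ for each $g$ obeying A1 and A2, and the number of evaluations is at most*
$$(p+q)\exp\big((1+o(1))\,q\alpha(a)\big).$$

The parameters are specified with the proof in the Appendix. The exponent $q\alpha(a)$ is the Shannon capacity of $q$ uses of a Gaussian channel with signal-to-noise ratio $a$.

## 4 Lower Bounds

The next theorem shows that the grid of Theorem 2 cannot be improved.

**Theorem 4.** *Let $a\le A$. Consider a deterministic algorithm that returns an $\varepsilon$-solution after at most $n$ evaluations.*

*(i) If it is correct for all $g$ obeying A1 and A2, and $p\ge\sqrt{q/\varepsilon}$, then*
$$\log n\ge(1-o(1))\,q\beta(a).$$

*(ii) If it uses a fixed grid, the same bound holds for every $p$, even when correctness is required only for those $g$ that do not depend on $x$.*

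*(iii) If it is adaptive, and correctness is required only for those $g$ that do not depend on $x$, then*
$$\log n\ge(1-o(1))\,q\beta(a/2).$$

Parts (ii) and (iii) apply in particular to convex and linear programs. Since $\beta(a/2)>\alpha(a)$ for all $a>0$, randomization lowers the exponent in every case.

**Theorem 5.** *Let $a\le A$. Then*
$$\log N_{\rm ran}\ge(1-o(1))\,q\alpha(a).$$
*Moreover, for sufficiently small $\varepsilon$, a randomized algorithm whose indices all lie in $B$ needs at least $\frac13(48\varepsilon)^{-(q-1)/4}$ evaluations. Both bounds hold already for functions $g$ that do not depend on $x$.*

The second bound covers classical discretization. It also covers the scenario approach [2] and the recursions of [20] when their sampling measure is carried by $B$.

Both theorems are proved in the Appendix. The competing functions constructed there agree in a neighborhood of every evaluated index, so access to derivatives does not help. We record three consequences.

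**Corollary 1.** *Let $q\to\infty$ with $a>0$ fixed and $q\sqrt a\le p\le e^{o(q)}$. Then*
$$
\left(\frac{N_{\rm det}}{N_{\rm ran}}\right)^{1/q}\longrightarrow\ 1+\sqrt{\frac{2a}{1+a}} .
$$

**Corollary 2.** *Let $\varepsilon\to0$ and $q\varepsilon\to\infty$. With $o(1)$ referring to this limit,*
$$
e^{(1-o(1))/(2\varepsilon)}\le N_{\rm ran}\le(p+q)\,e^{(1+o(1))/(2\varepsilon)},
$$
$$
(1-o(1))\sqrt{q/\varepsilon}\le\log N_{\rm det}\le(1+o(1))\sqrt{2q/\varepsilon}.
$$
*The last bound is attained if $p\ge\sqrt{q/\varepsilon}$. The same statements hold when the index set is the box $[-q^{-1/2},q^{-1/2}]^q$.*

**Corollary 3.** *Let $a\le A$, and consider approximating every $\varphi\in\mathcal F$ uniformly on $B$, with error $\varepsilon/2$, from its values on $\mathbb R^q$. The deterministic cost, adaptive or not, is $\exp((1+o(1))q\beta(a))$. The randomized cost is $\exp((1+o(1))q\alpha(a))$, up to a factor $q+1$.*

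## 5 Conclusion

For Lipschitz constraints with bounded Laplacian, the expectation of [20] is correct in terms of constraint evaluations. At fixed small accuracy, randomization reduces the cost from $\exp(\Theta(\sqrt q))$ to $O(p+q)$. The optimal algorithms of both kinds evaluate the model outside the index set and average the constraints found there.

Several questions remain. For adaptive deterministic algorithms on convex problems, we have located the exponent only between $q\beta(a/2)$ and $q\beta(a)$. The range of unbounded $a$ has not been treated. Finally, the grid of Theorem 2 is not explicit, and the work of minimizing $f$ over $\hat D$, which may be very large, has not been counted.

## Appendix

Fix $\delta\in(0,1/100)$. The letter $K$ denotes positive constants that depend only on $L,A,\delta$ and may change from line to line. We assume that $\varepsilon$ lies below a threshold depending only on $L,A,\delta$, so that $q\ge1/(A\varepsilon)$ is large. Each proof uses a constant multiple $T$ of $\varepsilon$, and we write $a'=1/(qT)$.

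The functions $\alpha,\beta$ are concave, increasing, and zero at the origin. Hence
$$\min(1,c)\,\beta(a)\le\beta(ca)\le\max(1,c)\,\beta(a),\qquad c>0,$$
and likewise for $\alpha$. From $\log(1+\sqrt{2a})\le\beta(a)\le\operatorname{arsinh}\sqrt{2a}$ and $a\le A$, we also have

$$
q\alpha(a)\ge\frac1{K\varepsilon},\qquad \frac1K\sqrt{q/\varepsilon}\le q\beta(a)\le\sqrt{2q/\varepsilon}. \tag{6}
$$

Thus powers of $1/\varepsilon$ are absorbed in $e^{o(1)q\alpha(a)}$, and powers of $q/\varepsilon$ in $e^{o(1)q\beta(a)}$. The theorems follow from the estimates below because $\delta$ is arbitrary.

### Proof of Theorem 2

**Lemma 1.** *Let $a>0$ and $\Lambda=e^{2\beta(a)}$. For all $\xi\in(0,1)$,*
$$\Big(1+\frac a\xi\Big)\frac{1+\xi}{1-\xi}\ge\Lambda,$$
*with equality at $\xi=\sqrt a/(\sqrt a+\sqrt{2+2a})$.*

*Proof.* We have $\Lambda=1+3a+2\sqrt{2a(1+a)}$. Expanding both sides verifies the identity
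$$(\xi+a)(1+\xi)-\Lambda\xi(1-\xi)=\big((\sqrt a+\sqrt{2+2a})\,\xi-\sqrt a\big)^2,$$
which gives both claims. ∎

**Lemma 2.** *Let $h\in B$ and $s,t>0$. Put $Y=h+\sqrt s\,G$ and $Z=Y+\sqrt t\,G'$, where $G,G'$ are independent standard Gaussian vectors. Define*
$$I_1=\frac q2\log\Big(1+\frac1{qs}\Big),\qquad I_2=\frac q2\log\Big(1+\frac st\Big),$$
$$X_1=\log w_h(Y),\qquad X_2=\log\frac{\gamma_t(Z-Y)}{\gamma_{s+t}(Z-h)} .$$
*Then $\mathsf P(X_j>(1+\delta)I_j)\le e^{-\delta^2I_j/4}$ for $j=1,2$.*

*Proof.* It suffices to show that $\mathsf Ee^{\lambda(X_j-I_j)}\le e^{\lambda^2I_j}$ for $\lambda\in(0,1)$, and then to apply Markov's inequality with $\lambda=\delta/2$.

For $j=1$, put $v=1/(1+qs)$, so that $I_1=-\frac q2\log(1-v)\ge qv/2$. Then
$$X_1-I_1=-\tfrac v2\|G\|^2+qv\sqrt s\,\langle h,G\rangle+\tfrac{qv}2\|h\|^2 .$$
Gaussian integration, with $qvs=1-v$ and $\|h\|\le1$, yields
$$
\log\mathsf Ee^{\lambda(X_1-I_1)}\le\frac q2\big(\lambda v-\log(1+\lambda v)+\lambda^2v(1-v)\big)\le\frac{q\lambda^2v}2\le\lambda^2I_1 .
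$$

For $j=2$, put $v=s/(s+t)$ and $G''=(Z-h)/\sqrt{s+t}$. Then
$$X_2-I_2=\tfrac12\langle G''+G',G''-G'\rangle .$$
The two vectors in this product are independent, and $X_2-I_2$ has the law of $\sqrt v\,\langle G,G'\rangle$. Its moment generating function is
$$(1-\lambda^2v)^{-q/2}\le(1-v)^{-\lambda^2q/2}=e^{\lambda^2I_2},$$
as required. ∎

*Proof of Theorem 2.* Let $T=(1-\delta)\varepsilon$. Let $\xi$ be the minimizer in Lemma 1 for $a'$, and set $s=\xi T$ and $t=(1-\xi)T/2$. Then
$$t+s/2=T/2,\qquad I_1+I_2=q\beta(a').$$
Moreover, $1/(qs)\ge\sqrt{a'}$ and $s/t=\sqrt{2a'/(1+a')}$, so $I_1,I_2\ge\sqrt{q/\varepsilon}/K$. Put
$$W=e^{(1+\delta)q\beta(a')},\qquad m=\lceil q\varepsilon^{-5}W\rceil .$$

Fix $h\in B$, and draw a block $Y_1,\dots,Y_m$ of independent samples from the measure $\mu$ in (4). Let $R$ be the quantity in Theorem 1 for the weights $\omega_i=w_h(Y_i)/m$. The function
$$F(y,z)=w_h(y)\gamma_t(z-y)$$
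satisfies $\mathsf EF(Y_i,z)=\gamma_{s+t}(z-h)$. Write $F=F_1+F_2$, where $F_1=F I_\Gamma$ and
$$\Gamma=\{(y,z):F(y,z)\le W\gamma_{s+t}(z-h)\}.$$

The variance of $F_1(Y_i,z)$ is at most $W\gamma_{s+t}(z-h)^2$. The empirical mean of $F_2(Y_i,z)$ has expected absolute deviation at most $2\mathsf EF_2(Y_i,z)$. Integrating over $z$, we obtain, with $(Y,Z)$ as in Lemma 2,
$$
\mathsf ER\le\sqrt{W/m}\ \mathsf E(1+\|Z-h\|)+2\,\mathsf E\big[(1+\|Z-h\|)I_{\{(Y,Z)\notin\Gamma\}}\big].
$$
We have $\mathsf E(1+\|Z-h\|)^2\le4q$, and Lemma 2 gives
$$\mathsf P((Y,Z)\notin\Gamma)\le2\exp(-\sqrt{q/\varepsilon}/K).$$
By the Cauchy–Schwarz inequality, $\mathsf ER\le\varepsilon^2/2$ for small $\varepsilon$. Call the block *good for $h$* if $R\le\varepsilon^2$. This event has probability at least $1/2$.

Let $H\subset B$ be an $\varepsilon^2$-net with $|H|\le(3/\varepsilon^2)^q$, and draw $k=\lceil\log_2|H|\rceil+1$ independent blocks. With positive probability, every $h\in H$ has a good block. Fix such a realization, and let $S$ be the union of its blocks.

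For $y\in B$, choose a nearest $h\in H$, and let $\nu_y$ consist of the normalized weights of a block that is good for $h$. By Theorem 1, the error at $y$ is at most
$$\frac{T/2+L\varepsilon^2}{1-\varepsilon^2}+L\varepsilon^2\le\frac\varepsilon2$$
for all $\varphi\in\mathcal F$, and hence for each $g(x,\cdot)$. Finally, $|S|\le km\le(q/\varepsilon)^KW$. ∎

### Proof of Theorem 3

Let $s=T=(1-\delta)\varepsilon$, so that $I_1=q\alpha(a')\ge1/(K\varepsilon)$. Put
$$W=e^{(1+\delta)I_1},\qquad m=\lceil\varepsilon^{-5}W\rceil.$$

Fix $(x,h)\in Q\times B$, and let $X=g(x,Y)-g(x,0)$ with $Y\sim N(h,TI_q)$. By (2) and A2, $|\mathsf EX|\le L+T/2$. The Gaussian Poincaré inequality gives $\operatorname{Var}X\le L^2T$. Hence $\mathsf EX^2\le K$.

By Lemma 2, the expectation of (5) differs from $P_Tg(x,\cdot)(h)$ by at most
$$\mathsf E\big[|X|I_{\{w_h(Y)>W\}}\big]\le Ke^{-\delta^2I_1/8}\le\varepsilon^2 .$$
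The variance of (5) is at most $W\mathsf EX^2/m\le K\varepsilon^5$. By (2) and Chebyshev's inequality, (5) lies within $T/2+2\varepsilon^2$ of $g(x,h)$ with probability at least $3/4$. By Hoeffding's inequality, the median of $k$ independent copies fails to do so with probability at most $e^{-k/8}$.

Take the product of $\varepsilon^2$-nets of $Q$ and $B$, with at most $(3/\varepsilon^2)^{p+q}$ points. For some $k\le K(p+q)\log(1/\varepsilon)$, all the medians on this net are accurate with probability at least $2/3$. The error on $Q\times B$ is then at most
$$T/2+(2+2L)\varepsilon^2\le\varepsilon/2.$$
The same samples serve all net points, so $km+1$ evaluations are used. ∎

### Proof of Theorem 4

If $u$ is uniform on the unit sphere of $\mathbb R^q$ and $e$ is a unit vector, then

$$
\mathsf P(\langle u,e\rangle\ge c)\le(1-c^2)^{(q-1)/2},\qquad 0\le c\le1. \tag{7}
$$

Indeed, $1-\langle u,e\rangle^2$ has density proportional to $z^{(q-3)/2}(1-z)^{-1/2}$ on $(0,1)$. Substituting $z=(1-c^2)z'$ in its integral over $(0,1-c^2)$ gives (7).

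We fix two smooth functions on $\mathbb R$.

- The function $\Theta$ is convex, vanishes on $(-\infty,0]$, and has derivative one on $[\delta,\infty)$. Thus $0\le\Theta'\le1$ and $z-\delta\le\Theta(z)\le\max(z,0)$.
- The function $\zeta$ takes values in $[0,1]$, equals one on $[-1/2,1/2]$, and has compact support in $(-1,1)$.

Let $T\in[\varepsilon,3\varepsilon]$, and set
$$\rho^2=qT=1/a',\qquad\Lambda=e^{2\beta(a')},\qquad\sigma_0=e^{-2\beta(A)}.$$
Then $\sigma_0\le1/\Lambda$ and $\sigma_0\le1/(1+A)<\rho^2$. For $y\in\mathbb R^q$, write $\sigma=\sigma(y)=\|y\|^2-1$, and define
$$
\kappa(y)=\begin{cases}1,&\sigma\le\sigma_0,\\ (1-c(y)^2)^{(q-1)/2},&\sigma_0<\sigma<\rho^2,\\ 0,&\sigma\ge\rho^2,\end{cases}
\qquad c(y)=(1-\delta)\sqrt{\frac{2\sigma}{\rho^2+\sigma}} .
$$
The *exposure* of a unit vector $u$ to a finite set $S$ is
$$V(S,u)=\sum_{y\in S}\kappa(y)\,I_{\{\langle u,y\rangle\ge1-\delta\}}.$$
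We show that a small set leaves most directions unexposed, and that a peak can be hidden in any unexposed direction.

**Lemma 3.** *If $u$ is uniform on the unit sphere, then $\mathsf EV(S,u)\le|S|\,\eta$, where*
$$\eta=\big(1-(1-\delta)^2(1-1/\Lambda)\big)^{(q-1)/2}.$$
*Moreover,*
$$
(1-2\delta/\sigma_0)(q-1)\beta(a')\le\log(1/\eta)\le q\beta(a'). \tag{8}
$$

*Proof.* Put $\lambda=(1-\delta)^2$ and consider one point $y$. We may assume that $\|y\|\ge1-\delta$. With $x_1=1/(1+\sigma)$, inequality (7) gives
$$\mathsf P(\langle u,y\rangle\ge1-\delta)\le(1-\lambda x_1)^{(q-1)/2}.$$
If $\sigma\le\sigma_0$, then $x_1\ge1-\sigma_0\ge1-1/\Lambda$, so this probability is at most $\eta$.

If $\sigma_0<\sigma<\rho^2$, put $x_2=2\sigma/(\rho^2+\sigma)$. Lemma 1, applied to $a'$ and $\xi=\sigma/\rho^2$, gives $(1-x_1)(1-x_2)\le1/\Lambda$. Therefore
$$(1-\lambda x_1)(1-\lambda x_2)\le1-\lambda(x_1+x_2-x_1x_2)\le1-\lambda(1-1/\Lambda),$$
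and $y$ again contributes at most $\eta$.

Finally,
$$1-\lambda(1-1/\Lambda)=\Lambda^{-1}\big(1+(1-\lambda)(\Lambda-1)\big).$$
The bounds $1-\lambda\le2\delta$ and $\Lambda-1\le\Lambda\log\Lambda\le\sigma_0^{-1}\log\Lambda$ now yield (8). ∎

**Lemma 4.** *There is $r_0>0$, depending only on $A$ and $\delta$, with the following property for small $\varepsilon$. If $V(S,u)\le\delta$, then some $\chi=\chi_{S,u}\in C^2(\mathbb R^q)$ vanishes in a neighborhood of $S$ and satisfies*
$$0\le\chi\le T,\qquad\|\nabla\chi\|\le KT,\qquad|\Delta\chi|\le1-\delta/2,$$
$$\chi(y)\ge(\tfrac12-14\delta)T\quad\text{whenever }\|y-u\|\le r_0 .$$

*Proof.* *Step 1: the potential.* Put $r_1=\delta\sigma_0/16$ and $r_2=\delta\sqrt{\sigma_0}/2$. Let
$$S_u=\{y\in S:\ |\langle u,y\rangle-1|\le r_1,\ \sigma(y)<\rho^2\}.$$
Since $V(S,u)<1$, every $y\in S_u$ has $\sigma(y)>\sigma_0$. For such $y$,

$$
\big|\|y-u\|^2-\sigma(y)\big|\le2r_1\le\delta\sigma(y)/8. \tag{9}
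$$

Set $e_y=(y-u)/\|y-u\|$, and let $\psi(z)$ be the projection onto $[0,1]$ of
$$
\min\Big\{3-\frac{\|z\|}\rho,\ \max_{y\in S_u}\frac{\langle e_y,z\rangle-c(y)\|z\|}{r_2}\Big\}.
$$
If $S_u$ is empty, set $\psi=0$. The function $\psi$ is $K$-Lipschitz, because $\rho^2\ge1/A$. It vanishes outside the ball of radius $3\rho$, and outside the union of the cones $\{\langle e_y,z\rangle\ge c(y)\|z\|\}$. Define
$$U(z)=\int_0^\infty P_t\psi(z)\,dt .$$
This is twice the Newtonian potential of a compactly supported Lipschitz function. Hence $U\in C^2$ and $\Delta U=-2\psi$ [5, Lemma 4.2].

From any starting point, the expected time spent by Brownian motion in a ball of radius $3\rho$ is at most $9\rho^2/(q-2)\le10T$. By (7), the cones cover at most a fraction $V(S,u)$ of each sphere centered at the origin. Consequently,

$$
\|\nabla U\|\le KT,\qquad U(0)\le10\delta T. \tag{10}
$$

*Step 2: the potential is large at the evaluated points.* Let $y\in S_u$ and $\tau=(\rho^2-\sigma)/2$, so that $c(y)=(1-\delta)\sqrt{\sigma/(\sigma+\tau)}$. For $t\le\tau/q$, consider $z=y-u+\sqrt t\,G$, with $G$ standard Gaussian. Since $t\le T$ is small and $q$ is large, with probability at least $1-\delta$ we have
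$$\sqrt t\,|\langle e_y,G\rangle|\le\delta\sqrt{\sigma_0}/16,\qquad\|G\|^2\le(1+\delta/2)q .$$
On this event, (9) gives
$$(1-\delta/4)\sqrt\sigma\le\langle e_y,z\rangle\le(1+\delta/8)\sqrt\sigma,$$
$$\|z\|^2\le\langle e_y,z\rangle^2+t\|G\|^2\le(1+\delta/4)^2(\sigma+\tau).$$
It follows that $\|z\|\le2\rho$ and
$$\langle e_y,z\rangle-c(y)\|z\|\ge\delta\sqrt\sigma/2\ge r_2.$$
Thus $\psi(z)=1$. Integrating over $t\le\tau/q$ gives

$$
U(y-u)\ge(1-\delta)\tau/q,\qquad y\in S_u. \tag{11}
$$

*Step 3: truncation.* Define
$$v(y)=(\tfrac12-\delta)T-\frac{\|y-u\|^2}{2q}-U(y-u).$$
Then $\Delta v=-1+2\psi(\cdot-u)\in[-1,1]$ and $v\le T/2$. By (10), $v(u)\ge(\frac12-11\delta)T$.

Note that $r_1/q\le r_1AT\le\delta T/16$. For $y\in S_u$, (9) and (11) therefore give
$$v(y)\le\delta\tau/q+r_1/q-\delta T\le\delta T/2+\delta T/16-\delta T<0 .$$
If instead $|\langle u,y\rangle-1|\le r_1$ and $\sigma(y)\ge\rho^2$, then $v(y)\le r_1/q-\delta T<0$. Hence the function
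$$
\chi(y)=(1-\delta)\,T\;\Theta\Big(\frac{v(y)}T\Big)\,\zeta\Big(\frac{\langle u,y\rangle-1}{r_1}\Big)
$$
vanishes near every point of $S$, and $0\le\chi\le T$.

The set $\{v\ge0\}$ lies in the ball $\|y-u\|\le\rho$. On this ball,
$$\|\nabla v\|\le\rho/q+KT\le KT.$$
Thus $\|\nabla\chi\|\le KT$. In $\Delta\chi$, the term $(1-\delta)\zeta\,\Theta'\Delta v$ is at most $1-\delta$ in absolute value, and every other term is at most $KT$. So $|\Delta\chi|\le1-\delta/2$ for small $\varepsilon$.

Finally, choose $r_0\le r_1/2$ so small that the gradient bound gives $v\ge(\frac12-12\delta)T$ on $\|y-u\|\le r_0$. There,
$$\chi\ge(1-\delta)(\tfrac12-13\delta)T\ge(\tfrac12-14\delta)T,$$
which completes the proof. ∎

*Proof of Theorem 4.* In each case we show that $n\le\delta/(2\eta)$ evaluations are insufficient. The stated bounds then follow from (8).

*(iii)* Take $T=\varepsilon/(\frac12-15\delta)$, and let $S$ be the set of indices evaluated when $g=0$. Lemma 3 provides $u$ with $V(S,u)\le\delta$. The algorithm receives the same answers for $g=0$ and for $g(x,y)=\chi_{S,u}(y)$. In the first case $D=Q$. In the second case $D_\varepsilon=\emptyset$, because $\chi_{S,u}(u)>\varepsilon$. No output is correct for both.

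*(ii)* Take $T=\varepsilon/(1-30\delta)$, and define
$$d_u(y)=(\tfrac12-14\delta)T\;\zeta\big(2(\langle u,y\rangle-1)/r_0^2\big).$$
This function does not depend on $S$. Its gradient and Laplacian are bounded by $KT$, and on $B$ it vanishes unless $\|y-u\|\le r_0$. Whenever $V(S,u)\le\delta$, Lemma 4 shows that $d_u\pm\chi_{S,u}$ belong to $\mathcal F$, are bounded by $2T$, and agree with $d_u$ near $S$. Moreover,

$$
(d_u+\chi_{S,u})(u)>\varepsilon,\qquad d_u-\chi_{S,u}\le0\ \text{ on }B. \tag{12}
$$

For a fixed grid $S$, choose $u$ by Lemma 3. The two functions in (12) are then indistinguishable and have no common $\varepsilon$-solution.

*(i)* Keep the same $T$. An adaptive algorithm could learn $u$ from $d_u$, so we present it with more directions than it can examine.

We use the theorem of Vapnik and Chervonenkis [21] in the following form. For any probability measure on $\mathbb R^q$ and any $\eta\in(0,1)$, there is a list of $J\le Kq\eta^{-3}$ points of its support whose empirical measure is within $\eta$ of the given measure on every closed half-space.

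Apply this to the uniform measure on the sphere, obtaining $u_1,\dots,u_J$. Since $\kappa\le1$, Lemma 3 gives

$$
\frac1J\sum_{j=1}^JV(S,u_j)\le2n\eta\le\delta\qquad\text{whenever }|S|\le n. \tag{13}
$$

By (6) and (8), $\log J\le K\sqrt{q/\varepsilon}\le Kp$. By a volume comparison, $Q$ contains at least $(2\sqrt\varepsilon)^{-p}$ points at mutual distances at least $2\sqrt\varepsilon$. For small $\varepsilon$ we may therefore choose $J$ such points $x_1,\dots,x_J$.

Given $\varphi_1,\dots,\varphi_J\in\mathcal F$ bounded by $2T$, define
$$
g(x,y)=2\varepsilon+\sum_{j=1}^J\max\Big\{0,\,1-\frac{\|x-x_j\|}{\sqrt\varepsilon}\Big\}\big(\varphi_j(y)-2\varepsilon\big).
$$
For each $x$, this is a convex combination of the constant $2\varepsilon$ and one $\varphi_j$. Its Lipschitz constant in $x$ is at most $K\sqrt\varepsilon$. Hence A1 and A2 hold. If $\varphi_j(u_j)>\varepsilon$ for all $j$, then $D_\varepsilon=\emptyset$. If $\varphi_j\le0$ on $B$ for some $j$, then $x_j\in D$.

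We choose the $\varphi_j$ while the algorithm runs. Initially all labels $j$ are *open*. Suppose that the set $S$ has been evaluated and the algorithm requests $y$.

1. Each open $j$ with $V(S\cup\{y\},u_j)>\delta$ is *closed*, and $\varphi_j$ is fixed as $d_{u_j}+\chi_{S,u_j}$. This is possible because $V(S,u_j)\le\delta$.
2. The request is answered using $\varphi_j(y)$ for the closed labels and $d_{u_j}(y)$ for the open ones.

Closing a label is consistent with all earlier answers, because $\chi_{S,u_j}$ vanishes near $S$.

Let $S$ now be the final set of indices. Exposure increases with $S$, so (13) shows that some label $j^*$ is still open. Set $\varphi_j=d_{u_j}+\chi_{S,u_j}$ for all other open labels, and set
$$\varphi_{j^*}=d_{u_{j^*}}\pm\chi_{S,u_{j^*}}.$$
Both signs are consistent with every answer given. By (12), the plus sign gives $D_\varepsilon=\emptyset$ and the minus sign gives $D\ne\emptyset$. The algorithm fails on one of these two problems. ∎

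### Proof of Theorem 5

Suppose that $\varphi_0,\varphi_u\in\mathcal F$ satisfy $\varphi_0\le0$ on $B$ and $\varphi_u(u)>\varepsilon$, where $u$ is a random unit vector. Suppose also that, for each admissible index $y$, they agree near $y$ with probability at least $1-\eta'$.

With the same random seed, the runs of an algorithm on $g=\varphi_0$ and on $g=\varphi_u$ then differ with probability at most $n\eta'$. The algorithm must declare $D$ empty with probability at most $1/3$ in the first case and at least $2/3$ in the second. Hence $n\ge1/(3\eta')$.

For the first claim, let $T=\varepsilon/(1-\delta)^3$ and $b=1+qT$. Define
$$
\ell_u(y)=\frac{b(2\langle u,y\rangle-1)-\|y\|^2}q=\frac{b^2-b-\|y-bu\|^2}q .
$$
Then $\ell_u(u)=T$ and $\Delta\ell_u=-2$. On $\{\ell_u\ge0\}$ we have
$$\|y\|\le2b,\qquad\|\nabla\ell_u\|\le2b/q\le KT,\qquad\langle u,y\rangle\ge\tfrac12,\qquad\|y\|^2\le b\langle u,y\rangle^2 .$$
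For uniform $u$ and fixed $y$, inequality (7) therefore gives
$$\mathsf P(\ell_u(y)\ge0)\le(1-1/b)^{(q-1)/2}=e^{-(q-1)\alpha(a')}.$$

Put $r=b/\delta$ and
$$\phi(y)=\frac rq\Big(\sqrt{r^2+\|y\|^2}-\sqrt{r^2+1}\Big).$$
Direct differentiation gives
$$\|\nabla\phi\|\le r/q\le KT,\qquad(1+\|y\|^2/r^2)^{-3/2}\le\Delta\phi\le1.$$
In particular, $\Delta\phi\ge1-\delta$ on $\{\ell_u\ge0\}$. The Laplacian of $\phi+T\Theta(\ell_u/T)$ thus lies in $[-1-\delta,\,1+KT]$. For small $\varepsilon$, the functions
$$\varphi_0=(1-\delta)\phi,\qquad\varphi_u=(1-\delta)\big(\phi+T\Theta(\ell_u/T)\big)$$
belong to $\mathcal F$. They satisfy $\varphi_0\le0$ on $B$ and $\varphi_u(u)\ge(1-\delta)^2T>\varepsilon$. Hence $n\ge\frac13e^{(q-1)\alpha(a')}$.

For the second claim, take $\varphi_0=0$ and
$$\varphi_u(y)=2\varepsilon\max\Big\{0,\,1-\frac{(\langle u,y\rangle-1)^2}{12\varepsilon}\Big\}^3 .$$
The second derivative of $(1-z^2)^3$ is bounded by $6$ on $[-1,1]$, so $|\Delta\varphi_u|\le1$. Also $\|\nabla\varphi_u\|\le K\sqrt\varepsilon$. For $y\in B$, inequality (7) gives
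$$\mathsf P\big(\langle u,y\rangle\ge1-\sqrt{12\varepsilon}\big)\le(48\varepsilon)^{(q-1)/4},$$
and the claim follows. ∎

### Proof of the Corollaries

Corollary 1 follows directly from Theorems 2–5. So does Corollary 2 for the ball, since $\alpha(a)\sim a/2$ and $\beta(a)\sim\sqrt{2a}$ as $a\to0$.

The box is contained in $B$, so (3) gives the upper bounds for it. For the lower bounds, take $u$ uniform on the vertices of the box, which are unit vectors. In the estimates involving random $u$, replace (7) by Hoeffding's inequality
$$\mathsf P(\langle u,e\rangle\ge c)\le e^{-qc^2/2}.$$
The first assertion of Lemma 3 then holds with
$$\eta=\exp\big(-\tfrac12(q-1)(1-\delta)^2(1-1/\Lambda)\big),$$
because $x_1\ge1-1/\Lambda$ in its first case and $x_1+x_2\ge1-1/\Lambda$ in its second. In the proof of Theorem 5 we obtain $\eta'=e^{-q/(2b)}$. As $a\to0$, we have $1-1/\Lambda\sim2\beta(a')$ and $1/b\sim a'$. The rest of the proofs is unchanged, and the same exponents result.

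In Corollary 3, the upper bounds are instances of (3). The randomized lower bound follows from Theorem 5, since an approximation with error $\varepsilon/2$ yields an $\varepsilon$-solution. For the deterministic lower bound, take $T=\varepsilon/(1-30\delta)$, and let $S$ be the set evaluated when $\varphi=0$. If $|S|\le\delta/\eta$, Lemmas 3 and 4 give two functions $\pm\chi_{S,u}\in\mathcal F$ that produce the same answers and differ by more than $\varepsilon$ at $u$. ∎

## References

1. I. Bárány and Z. Füredi, "Computing the volume is difficult," *Discrete and Computational Geometry*, vol. 2, pp. 319–326, 1987.
2. G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Mathematical Programming*, vol. 102, pp. 25–46, 2005.
3. S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Annals of Applied Probability*, vol. 28, pp. 1099–1135, 2018.
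4. M. Dyer, A. Frieze and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *Journal of the ACM*, vol. 38, pp. 1–17, 1991.
5. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd Edition, Springer Verlag, 1983.
6. T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Transactions on Information Theory*, vol. 39, pp. 752–772, 1993.
7. R. Hettich and K. O. Kortanek, "Semi-infinite programming: theory, methods, and applications," *SIAM Review*, vol. 35, pp. 380–429, 1993.
8. A. Hinrichs, E. Novak, M. Ullrich and H. Woźniakowski, "The curse of dimensionality for numerical integration of smooth functions," *Mathematics of Computation*, vol. 83, pp. 2853–2863, 2014.
9. G. Kornowski, "The exponential price of determinism in nonsmooth nonconvex optimization," arXiv:2609.23837, 2026.
10. D. Krieg, "Randomized versus deterministic optimization for convex and symmetric input classes," arXiv:2611.37642, 2026.
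11. D. Krieg, E. Novak and M. Ullrich, "On the power of adaption and randomization," arXiv:2406.07108, 2024.
12. D. Krieg and M. Ullrich, "Approximation of functions: optimal sampling and complexity," arXiv:2602.02066, 2026.
13. R. J. Kunsch, "Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods," arXiv:1712.03843, 2017.
14. P. Mohajerin Esfahani, T. Sutter and J. Lygeros, "Performance bounds for the scenario approach and an extension to a class of non-convex programs," *IEEE Transactions on Automatic Control*, vol. 60, pp. 46–58, 2015.
15. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. Yu. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Foundations of Computational Mathematics*, vol. 17, pp. 527–566, 2017.
17. E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Springer Verlag, 1988.
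18. Y. Peng, Z. Tang and W. Jia, "Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace," arXiv:2610.27550, 2026.
19. G. Still, "Discretization in semi-infinite programming: the rate of convergence," *Mathematical Programming*, vol. 91, pp. 53–69, 2001.
20. V. B. Tadić, S. P. Meyn and R. Tempo, "Randomized algorithms for semi-infinite programming problems," in G. Calafiore and F. Dabbene (Eds.), *Probabilistic and Randomized Methods for Design under Uncertainty*, Springer Verlag, 2006.
21. V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, vol. 16, pp. 264–280, 1971.
22. A. D. Wyner, "The common information of two dependent random variables," *IEEE Transactions on Information Theory*, vol. 21, pp. 163–179, 1975.
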